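# The Price of Representative Agents: Nearly Tight Work Bounds for Coarse-to-Fine Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field diffusion planners generate $N$ exchangeable agents by starting with a few and enlarging the population, because a score evaluation on $k$ agents costs only $k$ units of work. We determine how much this can save. We consider bounded plans smoothed by unit Gaussian noise, in per-agent dimension between $100\log N+2$ and $\operatorname{polylog}N$. An oracle returns the score of any sub-population, at agent-specific noise levels, with sufficiently small inverse-polylogarithmic $L^2$ error.

For targets whose other agents become nearly independent once $M$ are revealed, the optimal work for sampling in total variation is $\tilde\Theta(N+M^2)$. For samplers that always denoise the whole population at one noise level, it is $\tilde\Theta(NM)$. Thus, up to logarithms, $\sqrt N$ is the largest number of representative agents compatible with linear work, and the speedup peaks there at $\tilde\Theta(\sqrt N)$. The lower bound covers arbitrary adaptive samplers. It also gives targets that require $N^{2-o(1)}$ work although any $\sqrt N$ agents are asymptotically independent.

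## 1 Introduction

Diffusion planners turn decision making into sampling: they learn the score of a distribution of trajectories and then denoise a random input (Janner et al., 2022). With many agents, each denoising step evaluates a network on every agent. The cost of a plan is therefore the sum of the population sizes over all steps.

**MF-Diffuser** (Li, Wang and Jin, 2026), building on Park et al. (2024), reduces this sum by a **coarse-to-fine** schedule. Appealing to propagation of chaos, it starts from about $\sqrt N$ representative agents and repeatedly doubles the population. Its authors charge one unit of work per trajectory evaluation (their Appendix H.15) and obtain a $2.58\times$ saving. Since every population size receives the same number of steps, their schedule can save at most a factor $O(\log N)$.

This paper asks how far that saving can be pushed by *any* sampler with access to sub-population scores. Three obstacles arise. **(C1)** Chaos of small marginals does not describe the dependence that remains after conditioning on other agents. **(C2)** An $L^2$ guarantee protects only queries that are typical for the *whole* queried group, so slightly wrong proposals by many agents can make a reply useless. **(C3)** Existing lower bounds count calls to a single joint score, and do not price calls of different sizes.

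Our contributions are as follows. Throughout, $\tilde\Theta$ refers to the dimension and accuracy regime of the abstract, made precise in Corollary 4.4.

(1) **A Two-moment Law** (C1). We describe a target by the mutual information between two agents given $k-1$ others, as a function of $k$. If its first two moments are at most $A$ and $AM$, with $1\le A\le M\le N$, the optimal work is $\tilde\Theta(N+AM)$. For full-population denoising it is $\tilde\Theta(NA)$.

(2) **A Sampler with Jointly Typical Queries** (C2). It queries only noisier copies of its current state, holding finished agents fixed. It recovers each agent's next transition by extrapolating to a complex point (Theorem 4.1).

(3) **A Lower Bound on Work** (C3). We build mixtures of i.i.d. laws for which the chance that a query reveals the mixing law is at most proportional to its cost (Theorem 4.2). The bound also applies to samplers that only match Lipschitz statistics of the mean field to sufficient accuracy.

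## 2 Problem Setup

**Exchangeable Targets.** Let $\mathbb B$ be the closed ball of radius $\sqrt D$ in $\mathbb R^D$. The clean plan $X=(X^1,\dots,X^N)$, $N\ge2$, has an exchangeable law $P$ on $\mathbb B^N$. With independent Brownian motions $W^i$, put
$$Y^i_t=tX^i+W^i_t,\qquad 0\le t\le1 .$$
We call $t$ the *level*; smaller levels are noisier. The task is to sample $Y=Y_1$. Plans of radius larger than $\sqrt D$ can be accommodated by appending zero coordinates.

**Sub-population Score Oracle.** A query consists of a *design* $q=(S,(t_i)_{i\in S})$, with $S\subseteq[N]$ and $t_i\in(0,1]$, and a point $y=(y^i)_{i\in S}$. By Tweedie's formula, the score is equivalent to the denoiser
$$\mathbf m^i(q,y)=\mathbb E[X^i\mid Y^j_{t_j}=y^j,\ j\in S].$$
An **$\eta$-accurate oracle** is a fixed measurable function $\hat{\mathbf m}$ such that, for every design,
$$\sum_{i\in S}t_i\,\mathbb E\|\hat{\mathbf m}^i-\mathbf m^i\|^2\le\eta^2. \tag{1}$$
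The expectation is under the true law of $(Y^j_{t_j})_{j\in S}$. The left side is the usual excess noise-prediction loss.

**Work.** A sampler is an adaptive randomized algorithm that knows a class of targets and accesses $P$ only through the oracle. Its **work** is $N+\sum|S|$, summed over its queries, in the worst case over executions. The term $N$ pays for the output.

A sampler is **flat** if every query has $S=[N]$ and equal levels. It is **correct** on a class if its output is within total variation $1/4$ of $Y$ for every target in the class and every $\eta$-accurate oracle.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

## 3 The Doubling Sampler

### 3.1 Dependence Profile

Let $h_k=h(Y^k\mid Y^{1:k-1})$ be the conditional differential entropy.

**Definition 3.1 (Dependence Profile).** For $1\le k<N$, set
$$c_k=I(Y^k;Y^{k+1}\mid Y^{1:k-1})=h_k-h_{k+1},\qquad \mathsf C_1=\sum_k k\,c_k,\qquad \mathsf C_2=\sum_k k^2c_k .$$
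For an integer $M$, the class $\mathcal P(A,M)$ consists of the targets with $\mathsf C_1\le A$ and $\mathsf C_2\le AM$. A target is **$M$-represented** if
$$\sum_{k>M}c_k=I(Y^{M+1};Y^{M+2:N}\mid Y^{1:M})\le 1/N,$$
where an empty sum is zero.

The first moment $\mathsf C_1=\sum_k(h_k-h_N)$ is the dual total correlation of $Y$. The ratio $\mathsf C_2/\mathsf C_1$ is the average population size at which this dependence is resolved. The Gaussian capacity bound gives
$$\sum_kc_k=h_1-h_N\le I(X^1;Y^1)\le D. \tag{2}$$
By Cauchy–Schwarz, $\mathsf C_2/\mathsf C_1\ge \mathsf C_1/D$. This is why we focus on $A\le M$.

### 3.2 Denoising from Noisier Queries

Given one agent's state $(t,y)$ and independent standard Gaussians $G,G'\in\mathbb R^D$, define
$$t(a,b)=\frac{t}{1+a^2+b^2},\qquad y(a,b)=\frac{y+\sqrt t\,(aG+bG')}{1+a^2+b^2}. \tag{3}$$
For real $a,b$, this is an exact draw of $Y_{t(a,b)}$ given $Y_t=y$. All agents can apply it at once and remain jointly typical. On the complex line $b=\mathbf i a$, where $\mathbf i^2=-1$, the level stays equal to $t$. The denoiser on that line determines the transition to a *higher* level.

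Fix an integer $L$ and a step parameter $\kappa$. Let $z_1,\dots,z_L$ be the zeros of the Chebyshev polynomial $T_L$. Suppose that the agents in $K$ are finished and those in $B$ are at level $t$. One step to level $t(1+\kappa^2)$ runs $L$ independent trials of the following procedure.

1. Each $i\in B$ draws its own $G_i,G_i'$.
2. For each pair $(z_j,z_l)$, set $(a,b)=L\kappa(z_j,z_l)$. Query $K\cup B$, with $K$ at level $1$ and every agent of $B$ transformed by (3).
3. Let $\hat F_i$ interpolate agent $i$'s replies at the points $(z_j,z_l)$, with degree less than $L$ in each variable. Let $\hat\Phi_i$ be the projection onto the complex disc of radius $1/4$ of
$$\sqrt t\,L\kappa\int_0^{1/L}\langle \hat F_i(z,\mathbf iz),\,G_i+\mathbf iG_i'\rangle\,dz. \tag{4}$$
The pairing is bilinear.
4. Each $i\in B$ independently accepts with probability $\hat\alpha_i=\frac12\operatorname{Re}e^{\hat\Phi_i}\in[\frac14,\frac34]$.

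Agent $i$ then moves to $y^i+\kappa\sqrt t\,G_i$, using its first accepted trial, or its last trial if none was accepted.

### 3.3 Population Schedule

For accuracy $\varepsilon\in(0,1)$ and a block budget $\Delta$, take
$$L=\lceil C_0(D+\log(N/\varepsilon))\rceil,\qquad \kappa^{-2}=C_1L^{16}(1+\Delta)/\varepsilon^2,\qquad J=\lceil L/\log(1+\kappa^2)\rceil, \tag{5}$$
with large absolute constants $C_0,C_1$. A block starts from $\mathcal N(0,tI)$ at level $t=(1+\kappa^2)^{-J}$ and takes $J$ steps.

Given a bound $Q\ge\mathsf C_2$, the **doubling sampler** first generates one agent with $\Delta=0$. It then repeatedly adds $\min(|K|,N-|K|)$ agents with $\Delta=Q/|K|$. Small populations thus receive many more steps than large ones. Given $A\ge\mathsf C_1$, the **flat variant** uses the single block $B=[N]$ with $\Delta=A$.

## 4 Theoretical Analysis

**Standing assumptions.** We use the setting of Section 2. No Lipschitz or log-Sobolev condition is imposed. Proofs are in Appendix C.

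**Upper Bounds.** The two moments control the two samplers, in every dimension.

**Theorem 4.1 (Work of the Doubling Sampler).** Let $P$ be exchangeable on $\mathbb B^N$, with known bounds $\mathsf C_1\le A$ and $\mathsf C_2\le Q$. With any $\eta$-accurate oracle, both samplers of Section 3 have total variation error at most $\varepsilon+CL^4\eta$. Their work satisfies
$$W_{\rm doubling}\le CL^{21}\varepsilon^{-2}(N+Q),\qquad W_{\rm flat}\le CL^{20}\varepsilon^{-2}N(1+A).$$

**Lower Bounds.** Our central result limits every adaptive choice of sub-populations, levels and query points.

**Theorem 4.2 (Work Lower Bound).** Let $C\log^2N\le A\le M\le N$, $D\ge100\log N+2$ and $0<\eta\le1$. There is a finite family $\mathcal F\subset\mathcal P(A,M)$ of $M$-represented mixtures of i.i.d. laws with the following properties.

(i) Every sampler correct on $\mathcal F$ has work at least $c\eta^2AM/\log^4N$. This holds even if queries on at most $cA/\log N$ agents are exact and free.

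(ii) Every flat sampler correct on $\mathcal F$ has work at least $c\eta^2AN/\log^9N$.

Both bounds also hold if correctness is replaced by the following requirement: every $1$-Lipschitz function of the agents' empirical measure, in the Wasserstein-1 metric, has expectation within $c\sqrt{A/M}$ of its expectation under the target.

**Chaos and Common-level Queries.** When $M$ is large, small groups in the hard family are nearly independent. Moreover, the speedup on this family needs only the type of query that MF-Diffuser already makes.

**Proposition 4.3 (Properties of the Hard Family).** In Theorem 4.2:

(i) There is a law $\theta_0$ such that the $k$-agent marginal $P^{(k)}$ of every $P\in\mathcal F$ satisfies $\mathrm{KL}(P^{(k)}\|\theta_0^{\otimes k})\le Ak/M$. For $k\le cA/\log N$, this divergence is at most $13Ak^2\log N/M^2$.

(ii) The family $\mathcal F$ can be sampled with error $\varepsilon+CL^4\eta+2N^{-8}$ and work $N+CL^{20}\varepsilon^{-2}AM$, using only equal-level queries on $M$ agents.

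**Corollary 4.4 (Optimal Scalability).** Fix constants $a_0,b_0$, and suppose that
$$100\log N+2\le D\le\log^{a_0}N,\qquad \log^{-b_0}N\le\eta\le cD^{-4}.$$
For $1\le A\le M\le N$, the least work of a correct sampler is as follows, where $\tilde\Theta$ hides powers of $\log N$.

| Class | All samplers | Flat samplers |
|---|---|---|
| $\mathcal P(A,M)$ | $\tilde\Theta(N+AM)$ | $\tilde\Theta(NA)$ |
| $M$-represented targets | $\tilde\Theta(N+M^2)$ | $\tilde\Theta(NM)$ |

The largest speedup over these classes is $\tilde\Theta(\sqrt N)$, attained at $A=M=\lceil\sqrt N\rceil$. There is also a family that requires $\tilde\Omega(N^2)$ work although any $\lfloor\sqrt N\rfloor$ agents are within KL divergence $O(1/\log N)$ of a fixed i.i.d. law.

The scale $\sqrt N$ chosen by Li et al. is therefore the threshold for near-linear work. However, near-independence of $\sqrt N$ agents does not put a target below this threshold. A sufficient condition is near-independence of the *remaining* agents given those $\sqrt N$.

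## 5 Conclusion

In the regime of Corollary 4.4, the first moment of the dependence profile sets the worst-case cost of full-population denoising. The second moment sets the cost of the best coarse-to-fine scheme. The saving ranges from polylogarithmic to $\tilde\Theta(\sqrt N)$.

**Limitations.** (i) The powers of $L$ are large, and we make no claim about practical running time. (ii) The hard family is not claimed to satisfy the log-Sobolev and effective-Lipschitz assumptions of Li et al. It limits what exchangeability and chaos alone can deliver. (iii) Samplers see only scores; a separate reward oracle is outside the model.

**Future Work.** Our lower bounds scale with the per-query error budget $\eta^2$, so polynomially accurate scores remain open. It is also open whether equal-level queries attain $\tilde O(N+AM)$ on all of $\mathcal P(A,M)$.

## References

- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
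- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026a.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. ICML, 2026b.
- J. Chen, Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.
- K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
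- M. Janner, Y. Du, J. Tenenbaum, S. Levine. Planning with diffusion for flexible behavior synthesis. ICML, 2022.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
- W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. Ann. Statist., 2009.
- H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint, 2025.
- W. Li, X. Wang, B. Jin. Mean-Field Diffuser: scaling offline MARL to thousands of agents. arXiv preprint, May 2026.
- F. MacWilliams, N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- S. Park, D. Kim, A. Alaa. Mean-field chaos diffusion models. ICML, 2024.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
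- S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.
- S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## Appendix A. Related Work

**Query Complexity of Diffusion Sampling.** In dimension $d$, Benton et al. (2024) use $\tilde O(d)$ queries, and Xun and Price (2026) prove an $\tilde\Omega(\sqrt d)$ lower bound with random codebooks. Wang and Zhang (2026) and Chen et al. (2026a) settle the complexity at $\tilde\Theta(\sqrt d+d\eta^2)$ for constant output accuracy. With $d=ND$, their upper bound gives $N^{2+o(1)}$ work in our regime, however small $M$ is.

We borrow from the last two papers the device of mixing codebooks of doubling sizes and capping each word's likelihood. Lemma C.4 extends it to arbitrary components and designs. It prices a query by a score variance, which is what lets us add up queries of different sizes.

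**Dependence-adaptive Sampling.** Conditional entropy curves govern masked diffusion schedules (Chen, Cong and Li, 2025; Lavenant and Zanella, 2025), and (2) is the usual pinning argument (Montanari, 2008). Chen and Wang (2026) sample with a number of Gaussian score queries nearly linear in the dual total correlation. They treat finite alphabets, where a reply contains each token's entire posterior marginal.

We follow their strategy of telescoping the dual total correlation through a reverse data-processing inequality. For continuous plans, a reply gives only a posterior mean, and Section 3.2 supplies the missing transition.

**High-accuracy Steps.** Rejection sampling from score evaluations appears in Chen et al. (2026b), and polynomial approximation of the score in Gatmiry et al. (2026). Wang and Zhang (2026) use the curve $b=0$ of (3) to estimate posterior covariances. Our step adds the second parameter and continues to $b=\mathbf ia$. Lemma C.3 is a version of the regret–Hellinger inequalities of Jiang and Zhang (2009) and Chen and Wu (2026). We prove it to make the dependence on $D$ explicit.

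**Mean-field Generative Models.** Population doubling is due to Park et al. (2024). Li et al. (2026) apply it to planning and supply the work measure used here. Their samplers branch partly denoised agents, whereas ours finishes each block and conditions on it.

## Appendix B. Background and Preliminaries

For a law $\theta$ on $\mathbb B$, let $\theta^{[t]}$ be the law of $tX+W_t$ with $X\sim\theta$. Define
$$Z_\theta(t,y)=\int e^{\langle x,y\rangle-t\|x\|^2/2}\theta(dx),\qquad f_\theta=\nabla_y\log Z_\theta,$$
$$\mathcal E_t(\theta\|\theta')=\mathbb E_{y\sim\theta^{[t]}}\|f_\theta(t,y)-f_{\theta'}(t,y)\|^2 .$$
Then $f_\theta$ is the denoiser, and $Z_\theta(t,\cdot)$ is the density of $\theta^{[t]}$ relative to $\mathcal N(0,tI)$. We use four published facts.

**(F1) Gaussian identities** (Guo et al., 2005; Verdú, 2010).
$$I(X;Y_t)=\tfrac12\int_0^t\mathbb E\|X-\mathbb E[X|Y_s]\|^2ds,\qquad \mathrm{KL}(\theta^{[t]}\|\theta'^{[t]})=\tfrac12\int_0^t\mathcal E_s(\theta\|\theta')\,ds .$$

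**(F2) Hellinger subadditivity** (Jayram, 2009; Foster et al., 2024). Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, so that $\mathrm{TV}\le H$ and $H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$. If two laws of a finite sequence have conditional kernels $P_j$ and $P'_j$, then $H^2(P,P')\le7\,\mathbb E_P\sum_jH^2(P_j,P_j')$.

**(F3) Bernstein's inequality in Hilbert space** (Pinelis, 1994). Independent centered vectors with $\|\zeta_w\|\le\beta$ and $\sum\mathbb E\|\zeta_w\|^2\le\sigma^2$ satisfy
$$\Pr\Big(\big\|\textstyle\sum_w\zeta_w\big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2\beta x/3}\Big).$$

**(F4) Gilbert–Varshamov bound and duality** (MacWilliams and Sloane, 1977). For large $n$, there is a subgroup $\mathcal Z\subset\{\pm1\}^n$ of size at most $2^{n/4}$ whose uniform law has uniform marginals on every $\lfloor n/50\rfloor$ coordinates.

## Appendix C. Proofs

### C.1 Analytic Lemmas

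Here $L\ge\max(D,2)$ is any integer and $r=1/(200L)$.

**Lemma C.1 (Interpolation).** The Lagrange polynomials of $z_1,\dots,z_L$ satisfy $|\lambda_j(z)|\le6$ for $|z|\le1/L$. If a vector-valued $F$ is analytic and within $\beta$ of a constant on $|z|\le5$, its interpolation error on $|z|\le1/L$ is at most $2\beta2^{-L}$. In two variables, on the corresponding bidiscs, the error is at most $14L\beta2^{-L}$.

*Proof.* We have $\lambda_j(z)=\frac1L\big(1+2\sum_{n=1}^{L-1}T_n(z_j)T_n(z)\big)$ and $|T_n(z)|\le(|z|+\sqrt{1+|z|^2})^n\le e^{n|z|}$. Hence $|\lambda_j(z)|\le2e$. Hermite's formula expresses the error as
$$\frac1{2\pi\mathbf i}\oint_{|\zeta|=5}\frac{F(\zeta)-\text{const}}{\zeta-z}\prod_j\frac{z-z_j}{\zeta-z_j}\,d\zeta .$$
Each factor of the product has modulus at most $1/2$, which gives the one-variable bound. Interpolating one variable at a time multiplies it by at most $1+6L$. ∎

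Call $(y,G,G')$ *good* if $\|y\|\le3\sqrt L$ and $\|G\|,\|G'\|\le2\sqrt L$. For $y\sim\theta^{[t]}$, Gaussian concentration shows that each condition fails with probability at most $e^{-L/2}$.

**Lemma C.2 (Analyticity).** For a good triple and any $\theta$, the functions
$$\log\frac{Z_\theta(t(a,b),y(a,b))}{Z_\theta(t,y)}\qquad\text{and}\qquad f_\theta(t(a,b),y(a,b))$$
are analytic on $|a|,|b|\le5r$. They are bounded there by $1/4$ and $2\sqrt D$, respectively.

*Proof.* For $x\in\mathbb B$, the exponent defining $Z_\theta$ changes by at most $L(20r+175r^2)/(1-50r^2)\le1/8$. The ratio therefore lies within $e^{1/8}-1<0.14$ of $1$. Both bounds follow. ∎

**Lemma C.3 (Denoiser Error from Entropy).** There are $\Lambda=108L^5/r^2\lesssim L^7$ and $\delta\lesssim L^4e^{-L/4}$ such that, for all laws $\theta,\theta'$ on $\mathbb B$ and $t\le1$,
$$t\,\mathcal E_t(\theta\|\theta')\le2\Lambda\,\mathrm{KL}(\theta^{[t]}\|\theta'^{[t]})+\delta .$$

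*Proof.* Draw $y\sim\theta^{[t]}$, and let $\Psi(z)=\log(Z_\theta/Z_{\theta'})$ evaluated at $(t(rz,0),y(rz,0))$. Then $\Psi'(0)=r\sqrt t\langle f_\theta-f_{\theta'},G\rangle$, so $\mathbb E\Psi'(0)^2=r^2t\,\mathcal E_t$.

For a good triple, $|\Psi-\Psi(0)|\le1/2$ on $|z|\le5$, and hence $|\Psi'(0)|\le1$. Combine this with Lemma C.1 and Cauchy's estimate on $|z|=1/L$ to get
$$|\Psi'(0)|\le6L^2\max_j\min(|\Psi(z_j)|,1)+L2^{-L}.$$
Each $\Psi(z_j)$ is a log likelihood ratio at a level at most $t$, evaluated under its numerator law. Since $\min(x^2,1)\le3(e^{-x}-1+x)$, data processing gives
$$\mathbb E\min(\Psi(z_j)^2,1)\le3\,\mathrm{KL}(\theta^{[t]}\|\theta'^{[t]}).$$
Good triples thus contribute at most $216L^5\,\mathrm{KL}+2L^24^{-L}$ to $\mathbb E\Psi'(0)^2$. By Cauchy–Schwarz, the others contribute $O(r^2De^{-L/4})$. Divide by $r^2$. ∎

### C.2 Proof of Theorem 4.1: Work of the Doubling Sampler

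The proof compares each step with the true transition, at a state drawn from the true process.

By (2), we may assume $A,Q\le N^2D$. Call a quantity *negligible* if it is at most $C(NL/\kappa)^Ce^{-L/C}$. We choose $C_1$ first and then $C_0$, so that all negligible terms together are an arbitrarily small constant multiple of $\varepsilon^2$. For large $C_1$, we have $\Lambda\kappa^2\le1$, which implies $L\kappa\le r$.

**Step 1: Telescoping the Interaction.** Fix a block $B$ and finished agents $K$. For $i\in B$, define
$$\theta_i^u=\mathrm{Law}(X^i\mid Y^K,Y_u^{B\setminus i}),\qquad \mu_i(s,u)=\mathbb E\big\|X^i-\mathbb E[X^i\mid Y_s^i,Y^K,Y_u^{B\setminus i}]\big\|^2 .$$
A path up to level $u$ carries no more information about $X$ than its endpoint. So $\mu_i$ is nonincreasing in $u$. By (F1), the conditional dual total correlation is
$$\mathsf D(t):=h(Y_t^B|Y^K)-\sum_{i\in B}h(Y_t^i|Y_t^{B\setminus i},Y^K)=\frac12\sum_i\int_0^t[\mu_i(s,s)-\mu_i(s,t)]\,ds .$$
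For $u\le u'$, orthogonality of conditional expectations gives
$$g(s):=\sum_i[\mu_i(s,u)-\mu_i(s,u')]=\sum_i\mathbb E\,\mathcal E_s(\theta_i^{u'}\|\theta_i^u).$$
The formula for $\mathsf D$ implies $\mathsf D(u')-\mathsf D(u)\ge\frac12\int_0^ug\ge0$. Lemma C.3 and (F1) give $sg(s)\le\Lambda\int_0^sg+N\delta$. Therefore
$$u\,g(u)\le2\Lambda[\mathsf D(u')-\mathsf D(u)]+N\delta. \tag{6}$$
If $u'=u(1+\kappa^2)$, apply Gronwall's inequality to $\int_0^sg+N\delta/\Lambda$. Since $(1+\kappa^2)^\Lambda\le1+2\Lambda\kappa^2$,
$$\int_u^{u'}g\le4\Lambda\kappa^2[\mathsf D(u')-\mathsf D(u)]+2\kappa^2N\delta. \tag{7}$$

**Step 2: Factorizing the True Transition.** Consider the step from $t$ to $t^+=t(1+\kappa^2)$. Let $\mathsf K$ be the true transition given $(Y^K,Y_t^B)$, and let $\mathsf K^\otimes$ be the product of its agent marginals. Then
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\mathsf K\|\mathsf K^\otimes)&=\sum_iI(X^i;Y^i_{t^+}|Y_t^B,Y^K)-I(X^B;Y^B_{t^+}|Y_t^B,Y^K)\\&=\frac12\sum_i\int_t^{t^+}[\mu_i(s,t)-\mu_i(s,s)]\,ds .\end{aligned}$$
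Since $\mu_i(s,s)\ge\mu_i(s,t^+)$, (7) bounds this by $2\Lambda\kappa^2[\mathsf D(t^+)-\mathsf D(t)]$ plus a negligible term.

**Step 3: An Ideal Acceptance Rule.** States with some $\|y^i\|>3\sqrt L$ have negligible probability, and $H^2\le2$, so we may discard them. Let $\mathbb E_i$ denote the posterior expectation over $X^i$ given the state, and put
$$\alpha_i=\tfrac12\operatorname{Re}\mathbb E_i\exp\big(\kappa\sqrt t\langle X^i,G_i+\mathbf iG_i'\rangle\big).$$
Averaging over $G_i'$ gives
$$\tfrac12\mathbb E_i\exp\big(\kappa\sqrt t\langle X^i,G_i\rangle-\kappa^2t\|X^i\|^2/2\big).$$
This is half the conditional density of $(Y^i_{t^+}-Y^i_t)/(\kappa\sqrt t)$ relative to $\mathcal N(0,I)$.

Set $\alpha_i^*=\alpha_i$ for good triples and $\alpha_i^*=1/2$ otherwise. Lemma C.2 at $(a,b)=(\kappa,\mathbf i\kappa)$ gives $\alpha_i^*\in[1/4,3/4]$. Also $\mathbb E\alpha_i^2\le e^{2\kappa^2D}/4\le2$, so $\mathbb E|\alpha_i-\alpha_i^*|$ is negligible by Cauchy–Schwarz.

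Let $\mathsf K^*$ be the step run with $\alpha_i^*$. Its agents move independently. Each rejects all trials with probability at most $(3/4)^L$. Otherwise its law is negligibly close in total variation to its marginal under $\mathsf K$. Hence $H^2(\mathsf K^\otimes,\mathsf K^*)$ is negligible.

**Step 4: The Implemented Acceptance Rule.** Let $F_i(z,z')$ be $f_{\theta_i^t}$ evaluated at (3), with $(a,b)=L\kappa(z,z')$. Let $\Phi_i$ be (4) with $F_i$ in place of $\hat F_i$. For a good triple, the level is constant on $z'=\mathbf iz$, so the fundamental theorem of calculus gives
$$\Phi_i=\log\frac{Z_{\theta_i^t}\big(t,\,y^i+\kappa\sqrt t(G_i+\mathbf iG_i')\big)}{Z_{\theta_i^t}(t,y^i)} .$$
Thus $|\Phi_i|\le1/4$ and $\alpha_i^*=\frac12\operatorname{Re}e^{\Phi_i}$.

Let $e_{ijl}$ be agent $i$'s reply at node $(z_j,z_l)$ minus $F_i(z_j,z_l)$. Projection onto the disc cannot increase the distance to $\Phi_i$. Lemmas C.1 and C.2 therefore give, for good triples,
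$$|\hat\alpha_i-\alpha_i^*|\lesssim\kappa\sqrt{tL}\Big(\sum_{j,l}\|e_{ijl}\|+L\sqrt D\,2^{-L}\Big). \tag{8}$$

Fix a node, and let $t'$ be its level. Then $t^-\le t'\le t$, where $t^-=t/(1+2L^2\kappa^2)\ge t/2$. Jointly with the state, the query has exactly the law of $(Y^K,Y^B_{t'})$, so (1) applies to it.

The exact reply conditions on the other agents of $B$ at level $t'$, whereas $F_i$ conditions on them at level $t$. Their mean squared difference is $\mu_i(t',t')-\mu_i(t',t)$. By (1) and (6),
$$t\sum_i\mathbb E\|e_{ijl}\|^2\lesssim\eta^2+\Lambda[\mathsf D(t)-\mathsf D(t^-)]+N\delta. \tag{9}$$

Let $\hat{\mathsf K}$ be the implemented step. Given the state and all the Gaussians, the acceptance bits are independent under both rules. For Bernoulli parameters in $[1/4,3/4]$, the KL divergence is at most six times the squared difference. Square (8), apply Cauchy–Schwarz over the $L^2$ nodes, and sum over the agents and the $L$ trials. Data processing and (9) yield
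$$\mathbb E H^2(\mathsf K^*,\hat{\mathsf K})\lesssim L^6\kappa^2\big(\eta^2+\Lambda[\mathsf D(t)-\mathsf D(t^-)]\big)+\text{negligible}.$$

**Step 5: Assembly.** A block has $J\le3L/\kappa^2$ steps. Each level lies in $O(L^2)$ of the intervals $[t^-,t^+]$. Initialization costs at most $NDe^{-L}/2$ in KL divergence. Steps 2–4 and the triangle inequality give
$$\sum_{\rm steps}\mathbb EH^2(\mathsf K,\hat{\mathsf K})\lesssim L^7\eta^2+L^{15}\kappa^2\,\mathsf D(1)+\text{negligible}. \tag{10}$$
With $k_1=|K|$ and $k_2=|K|+|B|$, exchangeability gives
$$\mathsf D(1)=\sum_{k_1<k\le k_2}(h_k-h_{k_2})=\sum_{k_1<k<k_2}(k-k_1)c_k .$$
This is zero for a single agent, equals $\mathsf C_1$ for the flat block, and is at most $\mathsf C_2/k_1$ when $k_1\ge1$. In every case $\mathsf D(1)\le\Delta$.

There are at most $L$ blocks. By (5), (10) and (F2), the output has squared Hellinger error at most $\varepsilon^2+CL^8\eta^2$.

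A block makes $JL^3\lesssim L^{20}(1+\Delta)/\varepsilon^2$ queries, each of cost $k_2$. This proves the flat bound. For doubling, $k_2\le2k_1$, and summing $k_1(1+Q/k_1)$ over $k_1=1,2,4,\dots$ gives $O(N+LQ)$. ∎

### C.3 A Hiding Lemma

Let $(P_u)$ be a finite family of laws on $\mathbb B^N$. Let $\Pi$ be a prior on $u$, and put $P_\Pi=\mathbb E_\Pi P_u$.

For $j=s+1,\dots,2s$, draw a book of $2^j$ independent words $u_w\sim\Pi$, each with mass $\pi_w=2^{-j}/s$. The resulting codebook $\mathcal C$ defines
$$P_{\mathcal C}=\tfrac12P_\Pi+\tfrac12\sum_w\pi_wP_{u_w}.$$
For a design $q$, multiply agent $i$'s denoiser by $\sqrt{t_i}$, so that (1) becomes an ordinary squared norm. Write $p_u$ and $\mathbf m_u$ for the observation density and the scaled denoiser of $P_u$. Define
$$b_u=\mathbf m_u-\mathbf m_\Pi,\qquad V_q=\mathbb E_\Pi\int p_u\|b_u\|^2 .$$

**Lemma C.4 (Price of a Query).** Suppose $N\ge3$, $D\le N$, $s\le N$, $2^s\ge64N^5$ and $0<\eta\le1$. Let $\bar V_q\ge\max(V_q,1/N)$ be measurable in $q$. There is a decoy function $\bar{\mathbf m}$, independent of $\mathcal C$, and there is an $\eta$-accurate oracle $\hat{\mathbf m}_{\mathcal C}$ for every $P_{\mathcal C}$, such that each fixed query satisfies
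$$\Pr_{\mathcal C}\big(\hat{\mathbf m}_{\mathcal C}(q,y)\ne\bar{\mathbf m}(q,y)\big)\le\frac{202\,\bar V_q\log N}{\eta^2s^2}.$$
If all $P_u$ have the same marginal on $S$, both functions are exact on designs using $S$.

*Proof.* Fix $q$ and set $\tau=\eta^2s/(100\bar V_q\log N)$. Write $R_u=p_u/p_\Pi$ and $\omega_w=\pi_wR_{u_w}$. At every $y$, we have $\mathbb E_\Pi R_u=1$ and $\mathbb E_\Pi R_ub_u=0$. Moreover,
$$p_{\mathcal C}=\tfrac12p_\Pi\Big(1+\sum\omega_w\Big),\qquad\mathbf m_{\mathcal C}=\mathbf m_\Pi+\frac{\sum\omega_wb_{u_w}}{1+\sum\omega_w}.$$

**Step 1: Heavy Words Are Rare.** Call $y$ *exposed* if some $\omega_w(y)>\tau$. The probability of this event is at most
$$\mathbb E_\Pi\sum_j2^j\,\mathbf 1\{2^j<R_u/(\tau s)\}\le\frac2{\tau s}.$$

**Step 2: The Decoy.** Put $\tilde\omega_w=\omega_w\mathbf 1\{\omega_w\le\tau\}$ and
$$\bar b=\frac{\mathbb E_{\mathcal C}\sum\tilde\omega_wb_{u_w}}{1+\mathbb E_{\mathcal C}\sum\tilde\omega_w},\qquad\bar{\mathbf m}=\mathbf m_\Pi+\bar b,\qquad\xi_w=\tilde\omega_w(b_{u_w}-\bar b).$$
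This choice makes $\mathbb E\sum\xi_w=\bar b$. Set $\Xi=\sum(\xi_w-\mathbb E\xi_w)$. At an unexposed point,
$$\mathbf m_{\mathcal C}-\bar{\mathbf m}=\frac{\Xi}{1+\sum\omega_w}.$$
Answering with the decoy at all unexposed points therefore incurs squared error at most $\|\Xi\|^2_{L^2(p_\Pi)}$ under $p_{\mathcal C}$.

If $\|\Xi\|_{L^2(p_\Pi)}\le\eta$, the oracle returns the decoy at unexposed points and the truth at exposed ones. Otherwise it returns the truth throughout this design. In both cases it satisfies (1).

**Step 3: Concentration.** Let $v(y)=\mathbb E_\Pi R_u\|b_u\|^2$, so that $\int p_\Pi v=V_q$. We have $\|\bar b\|\le\mathbb E_\Pi R_u\|b_u\|\le\sqrt v$. Summing a geometric series gives
$$\sum_w\mathbb E\|\xi_w(y)\|^2=\frac1s\,\mathbb E_\Pi\Big[R_u\|b_u-\bar b\|^2\sum_j\frac{R_u}{s2^j}\mathbf 1\Big\{\frac{R_u}{s2^j}\le\tau\Big\}\Big]\le\frac{2\tau}s\big(v+\|\bar b\|^2\big)\le\frac{4\tau v}s .$$
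Thus (F3) applies in $L^2(p_\Pi)$ with $\sigma^2=\eta^2/(25\log N)$.

Also $\|b_u-\bar b\|^2\le16ND$, so $\|\xi_w\|^2_{L^2(p_\Pi)}\le16ND\tau2^{-s}$. The hypotheses then allow $\beta=\eta/(10\log N)$. We obtain $\Pr(\|\Xi\|_{L^2(p_\Pi)}>\eta)\le2N^{-6}$.

Adding Step 1 proves the bound, since $\bar V_q/s^2\ge N^{-3}$. If the $S$-marginals agree, then all $b_u$ vanish, which proves the last assertion. ∎

### C.4 Proof of Theorem 4.2: Work Lower Bound

The agents will hold weak votes on $n$ hidden bits. Any $M$ agents reveal the bits, but a single agent's score barely depends on them. Taking $C$ large in the theorem ensures that $N$ is large.

**Step 1: Construction.** Set
$$D_0=\lceil100\log N\rceil+1,\qquad n=\Big\lfloor\frac A{400\log N}\Big\rfloor,\qquad\rho^2=\frac{100\,n\log N}M\in\Big[\frac A{8M},\frac A{4M}\Big].$$
We use $D_0$ coordinates and set the others to zero, both in the plans and in the replies. The lemmas can then be applied in dimension $D_0$.

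Choose *tags* $x_1,\dots,x_n\in\{\pm1\}^{D_0-1}$ at pairwise distance at least $10\sqrt{\log N}$. Random tags have this property with positive probability, by Hoeffding's inequality. For $v\in\{\pm1\}^n$, define
$$\theta_v\{(x_a,\sigma)\}=\frac{1+\rho v_a\sigma}{2n},\qquad a\in[n],\ \sigma=\pm1,$$
and let $\theta_0$ be uniform on these $2n$ points.

With $\mathcal Z$ from (F4), let $P_u$ be the average of $\theta_v^{\otimes N}$ over $v\in u\mathcal Z$. Take $\Pi$ uniform on $\{\pm1\}^n$ and $s=\lfloor n/4\rfloor$. The family $\mathcal F$ consists of all the laws $P_{\mathcal C}$. The size conditions of Lemma C.4 hold because $A\ge C\log^2N$.

The probabilities under $\theta_v^{\otimes k}$ are polynomials of degree at most $k$ in $v$. Hence all $P_u$ have the same $k$-agent marginal for $k\le n/50$. Queries of these sizes are answered exactly and never differ from the decoy.

**Step 2: Membership in the Class.** For a noisy plan $y$, let $\chi_a(y)$ be the distance from its tag coordinates to the complement of the Voronoi cell of $x_a$, capped at $1$. Put
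$$\psi_a(y)=\chi_a(y)\operatorname{clip}(y_{D_0}),$$
where clipping is to $[-1,1]$. The map $y\mapsto(\psi_a(y))_a$ is $2$-Lipschitz into $\ell^1$, and its $\ell^1$ norm is at most $1$.

Every agent has $\chi_a=1$ for its own tag, except with total probability at most $N^2e^{-(5\sqrt{\log N}-1)^2/2}\le N^{-8}$. On this event, $\psi_a(Y^i)$ equals
$$T_{ia}=\mathbf 1\{\text{agent }i\text{ has tag }a\}\operatorname{clip}(Y^i_{D_0}).$$
Under $\theta_v^{\otimes N}$, these variables are independent over $i$, with mean $\gamma\rho v_a/n$ and second moment at most $1/n$. Here $\gamma=\mathbb E\operatorname{clip}(1+G)\ge0.6$ for a standard normal $G$.

Estimate $v_a$ by the sign of $\sum_{i\le M}\psi_a(Y^i)$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives
$$\Pr\Big(v_a\sum_{i\le M}T_{ia}\le0\Big)\le e^{-M\gamma^2\rho^2/(4n)}\le N^{-9}.$$
So the first $M$ agents recover all of $v$ with error probability at most $2N^{-8}$.

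Each member of $\mathcal F$ is a mixture of the laws $\theta_U^{\otimes N}$ over a random $U\in\{\pm1\}^n$. Conditional independence gives $h_k-h_N\le I(U;Y^k|Y^{1:k-1})$. Summing yields $\mathsf C_1\le n\log2\le A$.

By Fano's inequality, $\sum_{k>M}c_k$ is at most the conditional entropy of $U$ given $Y^{1:M}$, which is at most $N^{-2}$. The target is therefore $M$-represented, and $\mathsf C_2\le M\mathsf C_1+1\le AM$.

**Step 3: Pricing Queries.** Draw $u\sim\Pi$ and then $U$ uniformly from $u\mathcal Z$. Conditional Jensen gives
$$V_q\le\sum_{i\in S}t_i\,\mathbb E\big\|f_{\theta_U}(t_i,Y^i_{t_i})-\mathbb E[X^i\mid (Y^j_{t_j})_{j\in S}]\big\|^2. \tag{11}$$
The conditional expectation in (11) is the best predictor of the first term from the observations. Replacing it by $f_{\theta_0}(t_i,Y^i_{t_i})$ can only increase the sum.

Since $|d\theta_v/d\theta_0-1|\le\rho\le1/2$, Bayes' formula gives $\|f_{\theta_v}-f_{\theta_0}\|\le2\rho\sqrt{D_0}$. We may thus take $\bar V_q=4\rho^2D_0|S|$. By Lemma C.4, a query differs from the decoy with probability at most
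$$\frac{C\,|S|\log^4N}{\eta^2AM}. \tag{12}$$

For a flat query at level $t$, the right side of (11) equals $Nt\,\mathbb E\,\mathcal E_t(\theta_U\|\theta')$, where $\theta'=\mathrm{Law}(X^N|Y_t^{1:N-1})$. Apply Lemma C.3 with an integer $L\asymp\log N$ such that $L\ge D_0$ and $N\delta\le1$. It gives
$$V_q\le2\Lambda N\,I(U;Y_t^N|Y_t^{1:N-1})+1 .$$
The terms $I(U;Y_t^k|Y_t^{1:k-1})$ are nonincreasing in $k$ and sum to at most $n$. So for flat designs we may instead take $\bar V_q=Cn\log^7N$. A flat query then differs with probability at most
$$\frac{C\log^9N}{\eta^2A}. \tag{13}$$

**Step 4: A Mean-field Test.** Let $\mathcal H=\bigcup_wu_w\mathcal Z$ and $\varphi_*=\gamma\rho/100$. For an empirical measure $\nu$, define
$$\varphi_{\mathcal C}(\nu)=\max_{v\in\mathcal H}\Big(\varphi_*-\sum_a\Big|\int\psi_a\,d\nu-\frac{\gamma\rho v_a}n\Big|\Big)_+ .$$
This function takes values in $[0,\varphi_*]$ and is $2$-Lipschitz in the Wasserstein-1 metric.

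When the clean law is $\theta_v^{\otimes N}$, Step 2 bounds the mean of the inner sum for that $v$ by $\sqrt{n/N}+2N^{-8}=o(\rho)$. At least half the mass of $P_{\mathcal C}$ comes from $v\in\mathcal H$. The target expectation is therefore at least $0.49\varphi_*$.

Under either accuracy requirement of the theorem, with $c$ small, the sampler loses at most $\varphi_*/4$. Its output must satisfy
$$\mathbb E\varphi_{\mathcal C}\ge0.24\,\varphi_*. \tag{14}$$

Now fix $\nu$ independently of $\mathcal C$. The vectors $v$ whose inner sum is less than $\varphi_*$ have pairwise Hamming distance less than $n/100$. There are thus at most $2^{n/10}$ of them. Each belongs to $\mathcal H$ with probability at most $2^{2s+1}|\mathcal Z|2^{-n}\le2^{1-n/4}$. Hence
$$\Pr_{\mathcal C}(\varphi_{\mathcal C}(\nu)>0)\le0.01. \tag{15}$$

**Step 5: Coupling.** Take a sampler of work at most $W$. Run it on the decoy, stopping it if it attempts to exceed $W$. The queries and the output, if any, are independent of $\mathcal C$.

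With the same internal randomness, the run on $\hat{\mathbf m}_{\mathcal C}$ is identical unless one of these queries receives a different reply. By (14) and (15), this must happen with probability at least $0.23$.

The charged queries have total size at most $W$. A union bound with (12) gives $W\gtrsim\eta^2AM/\log^4N$. A flat sampler makes at most $W/N$ queries, so (13) gives $W\gtrsim\eta^2AN/\log^9N$. ∎

### C.5 Proof of Proposition 4.3: Properties of the Hard Family

(i) We have $\mathrm{KL}(\theta_v\|\theta_0)\le\rho^2$. Convexity therefore bounds the $k$-agent divergence by $k\rho^2\le Ak/M$.

For $k\le n/50$, the marginal equals that of $P_\Pi$. Use $\mathrm{KL}\le\log(1+\chi^2)$ with independent uniform $v,v'$:
$$\mathrm{KL}(P^{(k)}\|\theta_0^{\otimes k})\le\log\mathbb E\Big(1+\frac{\rho^2\langle v,v'\rangle}n\Big)^k\le\frac{k^2\rho^4}{2n}\le\frac{13Ak^2\log N}{M^2}.$$

(ii) The first $M$ noisy agents have dual total correlation at most $n\log2\le A$. Sample them with the flat variant applied to that marginal. Decode $\hat v$ as in Step 2 of Section C.4, and output $N$ independent draws from $\theta_{\hat v}$ with unit Gaussian noise added. Decoding adds at most $2N^{-8}$ to the error. ∎

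### C.6 Proof of Corollary 4.4: Optimal Scalability

Take $\varepsilon=1/8$ in Theorem 4.1. Since $L\lesssim D$, the condition on $\eta$ makes both samplers correct. This gives the upper bounds for $\mathcal P(A,M)$. By (2), an $M$-represented target has $\mathsf C_1\le MD+1$ and $\mathsf C_2\le M^2D+N$, which gives the other two upper bounds.

If $A\ge C\log^2N$, the lower bounds follow from Theorem 4.2 together with the charge $N$ for the output. For smaller $A$, that charge alone suffices. For $M$-represented targets, take $A=M$.

The speedup is, up to logarithms,
$$\frac{NA}{N+AM}\le\frac{NA}{N+A^2}\le\frac{\sqrt N}2,$$
and this order is attained at $A=M=\lceil\sqrt N\rceil$.

Finally, take $M=N$ and $A=N/\log^2N$. Theorem 4.2 gives work $\Omega(\eta^2N^2/\log^6N)$. Proposition 4.3 bounds the divergence of $\lfloor\sqrt N\rfloor$ agents by $13/\log N$. ∎
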